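# Finding the k-Best Equivalence Classes of Bayesian Networks at the Price of One, or with Polynomial Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two deterministic algorithms that list the Markov equivalence classes of Bayesian networks on $n$ variables in order of score. The algorithm of Chen and Tian (2014) finds the $k$ best classes in time $k\,2^n\,\mathrm{poly}(n)$. For every fixed $\varepsilon>0$, our first algorithm needs time $2^n\,\mathrm{poly}(n)+O(k(1+\varepsilon)^n)$. Exponentially many best classes therefore cost only a polynomial factor more than one. Our second algorithm lists all classes with polynomial delay after $O((2+\varepsilon)^n)$ preprocessing. Together they give time $(2^n+k)\,\mathrm{poly}(n)$ whenever $k\le 2^{(1-\delta)n}$ or $k\ge 2^{(1+\delta)n}$ for a fixed $\delta>0$. This is optimal up to the polynomial factor.

## Introduction

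The structure of a Bayesian network is a directed acyclic graph (DAG), and it is commonly learned by maximizing a score. Dynamic programming (DP) finds an optimal DAG in time $2^n\,\mathrm{poly}(n)$ (Koivisto and Sood 2004; Silander and Myllymäki 2006). With limited data, however, many structures can score almost equally well. Conclusions should then be averaged over a collection of good models (Madigan and Raftery 1994).

Tian, He, and Ram (2010) extended the DP to the $k$ best DAGs. Since many DAGs describe the same statistical model, Chen and Tian (2014) extended it further to the $k$ best equivalence classes (ECs). Their algorithm *kBestEC* takes time $O(n2^{n-1}k(\log k+nd^2/2))$, where $d$ is the largest parent set size, and stores $O(k2^n)$ DAGs.

Later work obtained large practical gains through A* search over ECs (Chen, Choi, and Darwiche 2016) and through integer programming (Liao et al. 2019). Liu and Chen (2026) find the second-best class with two DP passes. Polynomial time per output is known for listing the members of one given class (Wienöbst et al. 2023). It is also known for sampling DAGs, after $4^n\,\mathrm{poly}(n)$ preprocessing (Talvitie, Vuoksenmaa, and Koivisto 2019). For the $k$ best ECs, we know of no published worst-case bound that avoids the product $k2^n$.

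The product arises because the DP keeps a list for every node set $W$. A class can reappear in the list of every $W$ with which one of its members can begin, and there may be $2^n$ such sets.

In this paper we show how to meet each class at only a few of these sets. The resulting bounds hold for every decomposable, score-equivalent score, with no limit on the in-degree.

| Algorithm | Time and space |
|---|---|
| *kBestEC* | $k\,2^n\,\mathrm{poly}(n)$ |
| Algorithm 1 (Theorem 3) | $2^n\,\mathrm{poly}(n)+O(k(1+\varepsilon)^n)$ |
| Algorithm 2 (Theorem 4) | $O((2+\varepsilon)^n)+k\,\mathrm{poly}(n)$ |

The degrees of our polynomials depend on $\varepsilon$ and are large. The contribution is to worst-case complexity, and we report no experiments.

## Preliminaries

Let $[t]=\{1,\dots,t\}$ and $V=[n]$. In a DAG, $Pa_v$ is the parent set of $v$ and $Fa_v=Pa_v\cup\{v\}$ is its *family*. A set is *ancestral* if it contains the parents of all its nodes. A *v-structure* is a pair of edges $u\to v\leftarrow w$ with $u,w$ nonadjacent. An edge $u\to v$ is *covered* if $Pa_v=Fa_u$.

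The input is the table of real local scores, with $score(G)=\sum_v score_v(Pa_v)$. We assume that equivalent DAGs have equal scores. Table accesses, additions and comparisons have unit cost. A class is output as one of its members, and ties are broken arbitrarily.

**Theorem 1** (Verma and Pearl 1990; Chickering 1995) *Two DAGs are equivalent exactly when their skeletons and v-structures agree, and exactly when a sequence of covered edge reversals turns one into the other.*

**Theorem 2** (Andersson, Madigan, and Perlman 1997) *An EC partitions the nodes into components, computable in polynomial time, each of which induces a connected chordal graph in the skeleton. In every member, all nodes of a component $\tau$ have the same fixed set $Pa(\tau)$ of parents outside $\tau$, and these edges form no cycle of components. The members are obtained by choosing, independently for each component, an acyclic orientation without v-structures.*

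Such an orientation of a connected chordal graph has a single source, from which all nodes are reachable. It can be chosen so that a topological order starts with any given ordered clique (Tarjan and Yannakakis 1984). Also, a chordal graph on $m$ nodes has a maximal clique whose deletion leaves connected pieces of at most $m/2$ nodes (Gilbert, Rose, and Edenbrandt 1984).

We use three further standard tools.

**Imsets.** For $Q\subseteq V$ put
$$\mu(Q)=|\{v:Fa_v=Q\}|-|\{v:Pa_v=Q\}|.$$
Up to sign and constant terms, this is the standard imset of Studený (2005). A covered reversal leaves $\mu$ unchanged, so $\mu$ depends only on the class. Its support has at most $2n$ sets. Distinct nodes have distinct families, so $\mu(Q)=1$ exactly when $Q$ is a family and is not a parent set.

**Fingerprints** (in the manner of Karp and Rabin 1987). Fix a prime $2n^3<p<4n^3$ and let $h_r(Q)=\sum_{v\in Q}r^v \bmod p$. Two distinct sets collide for at most $n$ values of $r$. Hence every DAG has a *good* $r$, for which $h_r$ is injective on its parent sets and families. We write $h$ when $r$ is clear.

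**Ranked listing** (Lawler 1972). Suppose solutions are bit strings of polynomial length, and the best weight of a solution with any given prefix is computable in polynomial time. Then the solutions can be listed in order of weight with polynomial delay. For example, given a function $f$ on subsets of $V$, tabulate
$$f_0=f,\qquad f_i(U)=\max\{f_{i-1}(U),\,f_{i-1}(U\setminus\{i\})\}.\tag{1}$$
Then $f_i(U)$ is the maximum of $f(R)$ over the sets $R\subseteq U$ that agree with $U$ above $i$. So after $O(n2^n)$ steps, the subsets of any $U$ can be listed in order of $f$ with polynomial delay.

Throughout, $q\ge2$ is a fixed integer and $n$ is large in terms of $q$. Smaller instances are solved by brute force. Polynomials may depend on $q$, but the constant in $2^{O(n\log q/q)}$ does not.

## Building Equivalence Classes from Blocks

**Definition 1** A *cut* of a class is a set that is ancestral in some member. For disjoint $W$ and $A$, a *block on $A$ over $W$* is a DAG on $W\cup A$ with no edge into $W$. Its *sources* are the nodes of $A$ with no parent in $A$. A block on $V\setminus W$ over $W$ is a *suffix*.

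If $W$ and $W\cup A$ are ancestral in a DAG, the parent sets of $A$ form a block. Two blocks on $A$ over $W$ are *equivalent* if they are equivalent as DAGs.

**Proposition 1** *Fix a class.*

*(a) Any two members in which $W$ and $W\cup A$ are ancestral have equivalent blocks on $A$. Replacing such a block by an equivalent one gives another member.*

*(b) Intersections of cuts are cuts. Every chain of cuts is ancestral in a single member.*

*(c) In members that agree on $Pa_x$, the node $x$ has the same descendants.*

*Proof.* (a) A v-structure at a node of $A$ either has both tails in $W$, and is then determined by the skeleton, or is a v-structure of the block. The v-structures at other nodes depend only on their parent sets and the skeleton. Both claims follow from Theorem 1.

(b) Let $W$ and $W'$ be ancestral in $G$ and $G'$ respectively. Replace $G'[W']$ by the equivalent graph $G[W']$. Now $W\cap W'$ is ancestral, and ancestral supersets of $W'$ remain so. For a chain, repeat this from the largest cut downwards.

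(c) On a shortest directed path from $x$, nodes two steps apart are nonadjacent. The first edge has the same direction in the other member. So do all the rest, since otherwise a new v-structure would appear. □

By (b), every set $S$ lies in a least cut, written $\mathrm{hull}(S)$.

Theorem 2 also applies to the nodes $A$ of a block. To see this, give each node of $W$ two new private parents, which forces all edges between $W$ and $A$ to point into $A$. The *components of a cut* are those of its suffix. We write $An(\tau)$ for the union of the components that are proper ancestors of $\tau$, and call $\tau$ a *source component* if $An(\tau)=\emptyset$. The components of a larger cut refine those of a smaller one. Indeed, by the proof of (b), an edge that is reversible with the larger cut ancestral is also reversible with the smaller one ancestral.

We treat a dummy node $0$ as a parent of every node, without including it in the sets $Pa_v$. For a cut $W$ and $X\subseteq W\cup\{0\}$, take a member in which $W$ is ancestral. Let $\mathrm{Reach}(W,X)$ be the set of nodes outside $W$ that can be reached from $X$ by a directed path whose other nodes lie outside $W$. This set consists of the components with a parent in $X$ and their descendants, so it does not depend on the member. Its complement is a cut, and it can only shrink as $W$ grows.

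### Unique codes for blocks

A node $v\in A$ is *removable* if it has no children in some equivalent block (cf. Dor and Tarsi 1992). Let $N[v]$ consist of $v$ and its neighbors. To *append* a pair $(R,K)$ is to add a nonempty set $K$ of new nodes with $Pa_v=R\cup\{u\in K:u<v\}$.

**Proposition 2** *(a) Adjacent removable nodes have the same set $N[v]$. Thus the removable nodes split into mutually nonadjacent cliques, which we call bunches.*

*(b) Let $H$ arise from $H'$ by appending $(R,K)$. An old node $v\notin R$ is removable in $H$ iff it is removable in $H'$. A node $v\in R$ is removable in $H$ iff it is removable in $H'$ and $N_{H'}[v]=R$.*

*(c) Let $W$ and $W\cup A$ be cuts and $S\subseteq A$. Then $W\cup A=\mathrm{hull}(W\cup S)$ iff $S$ contains all removable nodes of the block on $A$.*

*Proof.* Let $u_1,\dots,u_m$ be the children of $v$ in topological order. We claim that $v$ is removable iff $v\to u_1\to\dots\to u_m$ is a path of covered edges.

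If there is such a path, reverse $v\to u_1$, then $v\to u_2$, and so on. Each edge is covered at its turn. Conversely, a removable $v$ is the tail of no v-structure, and any two nonadjacent neighbors of $v$ are parents of $v$. So $u_i$ has all its parents in $N[v]$ and is adjacent to all other nodes of $N[v]$. Hence $Pa_{u_i}=Fa_v\cup\{u_1,\dots,u_{i-1}\}$, which proves the claim.

Part (b) follows directly from the claim. For (a), let $u,v$ be adjacent and removable, and take a block in which $u$ has no children. There $u$ is a child of $v$, so $N[v]\subseteq N[u]$. The reverse inclusion is symmetric.

For (c), deleting a removable node outside $S$ leaves a smaller cut containing $W\cup S$. Conversely, suppose such a smaller cut exists, and take a member in which all three cuts are ancestral. The last node of $A$ outside the smaller cut is removable and is not in $S$. □

**Definition 2** A *code* is a sequence $(R_1,K_1),\dots,(R_m,K_m)$ in which the $K_i$ partition $A$ and $R_i\subseteq W\cup A_i$, where $A_i=A\setminus(K_1\cup\dots\cup K_i)$. It describes the block obtained by appending the pairs from last to first. Let $H_i$ be the part of this block on $A_i$, and let $R_0=\emptyset$.

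At stage $i$, order $A_{i-1}$ by listing its nodes in $R_{i-1}$ and then its other nodes, each group in increasing order. The code is *canonical* if each $K_i$ is the bunch of $H_{i-1}$ that contains the first removable node in this order.

Every class of blocks has exactly one canonical code. A node stays removable when others are deleted, so a bunch can be moved to the end one node at a time. Moreover, $K_i$ and $R_i$ are determined by $R_{i-1}$ and the class of $H_{i-1}$.

Canonical elimination orders also underlie the EC tree of Chen, Choi, and Darwiche (2016). Our preference for $R_{i-1}$ allows canonicity to be checked with little memory. The check resembles the sleep sets of Godefroid (1996).

Given a *start set* $Z_0\subseteq A$, let $E_i$ be the set of nodes that precede all of $K_i$ at stage $i$, and put $Z_i=(Z_{i-1}\cup E_i)\setminus R_i$. The code *passes* if, for all $i$,
$$K_i\cap Z_{i-1}=\emptyset\qquad\text{and}\qquad h(R_i\cup K_i)\ne h(R_{i-1}).\tag{2}$$

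**Proposition 3** *A code that passes is canonical, and its block has no removable node in $Z_0$. Conversely, a code with these two properties passes if $r$ is good for a DAG containing its block.*

*Proof.* Let the code pass. We show by downward induction that no removable node $v$ of $H_i$ lies in $Z_i$ or has $N_{H_i}[v]=R_i$. This is vacuous for $i=m$.

Assume it for $i$. By Proposition 2(b), a removable node of $H_{i-1}$ outside $K_i$ lies outside $R_i$ and is removable in $H_i$. It therefore lies outside $Z_{i-1}\cup E_i$. So $K_i$ is a bunch, it contains the first removable node $u$, and $Z_{i-1}$ contains no removable node.

Suppose that a removable node $v$ of $H_{i-1}$ had $N[v]=R_{i-1}$. Then $v\in R_{i-1}$, and hence $u\in R_{i-1}=N[v]$. Proposition 2(a) gives $R_i\cup K_i=N[u]=R_{i-1}$, contrary to (2). This completes the induction and proves the first statement.

For the converse, Proposition 2(b) and upward induction show that $Z_i$ contains no removable node of $H_i$. This gives the first condition in (2). An equality $R_i\cup K_i=R_{i-1}$ is impossible for $i=1$. For $i>1$ it would put $K_i$ into the bunch $K_{i-1}$, again by Proposition 2(b). So this family and this parent set differ, and a good $r$ separates them. □

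### Dynamic programming over codes

**Definition 3** A *machine* has control states and moves between them. A move specifies a node set $A$, a start set, a value $r$, and a polynomial-time rule saying which pairs $(R,K)$ are allowed. A *run* begins in an initial state with $W=\emptyset$. A move with $A\cap W=\emptyset$ adds a block on $A$ over $W$, given by a passing code of allowed pairs, and replaces $W$ by $W\cup A$. A run is *complete* if it ends in a final state with $W=V$. Its weight is the score of the DAG it builds.

All runs of our machines have polynomial length.

**Proposition 4** *Let a machine have $\Lambda$ moves, all with $|A|\le L$. After $2^n\Lambda\,2^{O(L)}\,\mathrm{poly}(n)$ preprocessing, we can find a best run ending at any given $W$ in polynomial time. We can also list the complete runs in order of weight with polynomial delay.*

*Proof.* Form an acyclic graph whose vertices are the pairs $(W,\text{state})$ and the tuples $(W,\text{move},A_i,Z_i,R_i\cap A,h(R_i))$. Its arcs begin a move, read one pair of a code, or finish a move.

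The effect of reading $(R,K)$, including test (2), depends only on the current vertex and the label $\lambda=(\text{move},K,R\cap A,h(R))$. We use one arc per applicable label. Let $f^\lambda(R)$ be the total score of the nodes of $K$ if $(R,K)$ is allowed and has label $\lambda$, and $-\infty$ otherwise. The arc has weight $\max_{R\subseteq W\cup A}f^\lambda(R)$. Since $f^\lambda$ does not depend on $W$, one table (1) per label serves all $W$. The graph and the tables have the stated size, and longest paths give the best runs.

For listing, encode a run by the numbers of its arcs, following each reading arc by the bits of $R$. At each vertex, store the best continuation weights in a binary tree over the outgoing arcs. These trees and the tables (1) give the best weight for every prefix, so ranked listing applies. □

## Finding the k-Best Equivalence Classes at the Price of One

Our first algorithm grows suffixes backwards and completes each one with a precomputed best prefix. We impose one condition on suffixes and another on prefixes. Every class can be assembled while meeting both, but it meets both at only a few cuts.

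**Definition 4** A cut $W$ is *narrow* if each source component $\tau$ has a nonempty subset $C_\tau$ with $\mu(Pa(\tau)\cup C_\tau)\ne0$, such that $\sum_\tau|C_\tau|\le n/q$.

Only nodes outside $W$ contribute to these values of $\mu$. So narrowness can be tested from the suffix in polynomial time.

**Proposition 5** *A class has at most $2^{O(n\log q/q)}$ narrow cuts.*

*Proof.* Record $T=\bigcup_\tau C_\tau$ and the collection of sets $Q_\tau=Pa(\tau)\cup C_\tau$. This chooses at most $n/q$ nodes and at most $n/q$ of the at most $2n$ support sets, so the number of records is within the bound.

In some member with $W$ ancestral, $x_\tau=\min(Q_\tau\cap T)$ is the source of $\tau$ for every source component $\tau$. Its parent set is then $Q_\tau\setminus T$, and $V\setminus W$ consists of the $x_\tau$ and their descendants. By Proposition 1(c), the record determines $W$. □

**Definition 5** A *guide* is a tuple $\sigma=(r,x,\eta,t)$, where $x,t\in\{0,\dots,n\}$ and $r,\eta$ are residues modulo $p$. If $x=0$, every parent set is *permitted*. Otherwise $P$ is permitted for $v$ if $h_r(P)\neq\eta$ and, in case $v=x$, also $h_r(P\cup\{x\})=\eta$.

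The machine $\mathcal M_\sigma$ uses only permitted parent sets. It adds any sequence of blocks of the following two types, and then at most $q^3$ arbitrary single nodes:

- (I) a single node that is not a child of $x$;
- (II) a block with $|A|\le q^2$ and start set $A\setminus[t]$.

Unspecified start sets are empty. There are polynomially many guides, and each $\mathcal M_\sigma$ has polynomially many moves.

A *search state* is a pair $(H,W^*)$, where $H$ is a suffix over some $W$, and $W^*\supseteq W$ is narrow and ancestral in $H$. We identify states that have the same $W^*$ and equivalent suffixes. Put
$$S=\{v\in W^*\setminus W:\ v\le t\ \text{ or }\ v\notin\mathrm{Reach}(W,\{x\})\}.\tag{3}$$
The state *fits* $\sigma$ if $x\in W\cup\{0\}$, $|S|\le 2n/q$, and the sources of the block on $W^*\setminus W$ have permitted parent sets. By Theorem 2, this does not depend on the representative.

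An *entry* consists of a state, a guide that it fits, a node $v\in W$, and a permitted $P\subseteq W\setminus\{v\}$. Its *completion* is a best DAG built by $\mathcal M_\sigma$ on $W\setminus\{v\}$, followed by $v$ with parents $P$, followed by $H$. Its *key* is the score of the completion. Entries without a completion are discarded.

**Algorithm 1** Listing ECs with polynomial overhead in preprocessing

```
1: Preprocess every machine M_σ, and build tables (1) for the
   permitted parent sets of every node under every guide.
2: VISIT(empty suffix, V)
3: while the queue is not empty do
4:     Remove an entry (H, W*, σ, v, P) of largest key.
5:     Report its completion if its class is new.
6:     Insert the same entry with the next-best permitted P, if any.
7:     Let H' be v with parents P, followed by H.
8:     VISIT(H', W*)
9:     if W \ {v} is narrow for H' then VISIT(H', W \ {v})
10: end while

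VISIT(H, W*): if this state is new, then for every σ that it fits
    and every v in W, insert the entry with the best permitted P.
```

Classes and states are kept in balanced search trees, keyed by skeleton and v-structures.

**Proposition 6** *At most $2^{O(n\log q/q)}$ entries have their completion in any one class.*

*Proof.* Consider such an entry, with completion $G$. If $x\ne0$, no node of $W^*$ has parent set $Fa_x$, since that set is not permitted and is contained in $W$. So $Fa_x$ is in the support of the imset of $G[W^*]$. Given the class and $W^*$, it has at most $2n$ possible values.

Let $E$ consist of $v$ and the at most $q^3$ arbitrary nodes of the run. Record $\sigma$, $v$, $W^*$, $S$, $E$ and, if $x\neq0$, $Fa_x$. By Proposition 5 there are $2^{O(n\log q/q)}$ possible records. The class, the record and $W$ determine the entry. So it suffices to show that the class and the record determine $W$.

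Take two entries with the same class and record, with cuts $W,W'$ and completions $G,G'$. We have $E\subseteq W'$. We show by induction that the blocks of types I and II in $G$ also lie in $W'$. Let $U\subseteq W'$ be the cut built before one of these blocks. Since $S\cap W=\emptyset$, a node $w$ of this block outside $W'$ would satisfy both $w>t$ and $w\in\mathrm{Reach}(W',\{x\})$.

In a block of type II, all removable nodes are at most $t$, so they lie in $W'$. By Proposition 2(c), the whole block lies in $W'$.

For a block $\{w\}$ of type I we have $x\ne0$. If $w\notin W'$, then $w$ is a proper descendant of $x$ in $G'$, and hence in $G$ by Proposition 1(c). Thus $x\in U$ and $w\in\mathrm{Reach}(W',\{x\})\subseteq\mathrm{Reach}(U,\{x\})$. All parents of $w$ in $G$ lie in $U$, so $w$ is a child of $x$. This contradicts the type.

Hence $W\subseteq W'$, and equality follows by symmetry. □

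**Proposition 7** *Every class has a member $G$, a topological order $v_1,\dots,v_n$ with prefixes $U_i=\{v_1,\dots,v_i\}$, guides $\sigma_i$, and narrow cuts $W_i^*$ such that:*

1. *$W^*_n=V$, and $W^*_{i-1}\in\{W^*_i,U_{i-1}\}$ for $i>1$;*
2. *the suffix of $G$ over $U_i$, together with $W_i^*$, fits $\sigma_i$;*
3. *$Pa_{v_i}$ is permitted by $\sigma_i$, and $\mathcal M_{\sigma_i}$ can build $G[U_{i-1}]$.*

*Proof.* We first divide the class into phases and then pass through each phase in small steps.

*Phases.* For a cut $W^*$ and $x\in W^*$, let $W^-$ be a maximal cut inside $W^*$ that avoids $x$. We call $W^*\setminus W^-$ a *branch* with *root* $x$. In any member with both cuts ancestral, $x$ is the only source of the branch, and no covered edge leads from $x$ to another node of it. Otherwise a node other than $x$ could be added to $W^-$.

Start with $W^*=V$. If $W^*$ has a branch of at least $q$ nodes, take a smallest such branch as a *phase* with top $W^*$, put $W_0=W^-\cup\{x\}$, and continue with $W^-$. Otherwise all of $W^*$ is the last phase, with $x=0$ and $W_0=\emptyset$. There are at most $n/q$ roots in $V$. Each phase has the following property.

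(∗) If $W_0\subseteq W\subseteq W^*$ is a cut and $u\in W^*\setminus W$, then some cut $W^u$ between $W$ and $W^*$ avoids $u$ and has $|W^*\setminus W^u|<q$.

Indeed, a maximal such cut leaves a branch. Either that branch is smaller than the chosen one, or we are in the last phase.

*Tops are narrow.* Take a member in which all tops are ancestral. A covered edge out of a root ends in a higher phase. Its head has no parent in that phase, so the head is a root too.

Let $\tau$ be a source component of a top. The source of $\tau$ is a root. Follow covered edges from it for as long as possible. They are reversible, so the visited roots form a set $C_\tau\subseteq\tau$. The last family is $Pa(\tau)\cup C_\tau$, and it is not a parent set. This proves narrowness.

*Steps within a phase.* For $t=1,\dots,n$, put $A_t=\mathrm{hull}(W_{t-1}\cup\{t\})\setminus W_{t-1}$ if $t\in W^*$, and $A_t=\emptyset$ otherwise. If $|A_t|>q^2$, we *skip* $t$ and put $W_t=W_{t-1}$. Otherwise put
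$$W_t=W^*\setminus\mathrm{Reach}(W_{t-1}\cup A_t,\{x\}).$$
Each $W_t$, including $W_0$, is a cut with $W^*\setminus W_t\subseteq\mathrm{Reach}(W_t,\{x\})$. The nodes added at step $t$ outside $A_t$ are not children of $x$.

At most $n/q$ values are skipped. To see this, fix $u$, take the last $t'$ with $u\in A_{t'}$, and apply (∗) to $W_{t'-1}$. Every $t$ with $u\in A_t$ lies in $W^*\setminus W^u$, so there are fewer than $q$ of them. Hence $\sum_t|A_t|\le qn$.

Also $|W_t\setminus W_{t-1}|\le q^3$. Let $w$ be added at step $t$ outside $A_t$. Take a path from $x$ to $w$ outside $W_{t-1}$, and let $u$ be the last child of $x$ on it. Then $u\in A_t$. The next node on the path is not a child of $x$, so it lies in a different component of $W_{t-1}$ from $u$. By Theorem 2, $w$ descends from $u$ in every member with $W_{t-1}$ ancestral. Thus $w\notin W^u$, where (∗) is applied to $W_{t-1}$. All added nodes therefore lie in the at most $q^2$ sets $W^*\setminus W^u$ with $u\in A_t$.

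*The guides.* Take a member $G$ in which all the tops, all the $W_t$, and all the unskipped $W_{t-1}\cup A_t$ are ancestral. Give the unskipped blocks $A_t$ their canonical codes. Choose a topological order refining these cuts, and a good $r$.

For each $i$, use the top and the root $x$ of the phase containing $v_i$, with $\eta=h_r(Fa_x)$ if $x\ne0$. Let $t$ be largest with $W_t\subseteq U_i$. Claim 1 is then immediate, and all parent sets in the top are permitted.

The set (3) contains only skipped nodes and, if $t<n$, nodes of $W_{t+1}\setminus W_t$. Its size is at most $n/q+q^3\le2n/q$, which gives claim 2.

By Propositions 2(c) and 3, the machine builds $G[W_t]$ from blocks of types I and II. If $t<n$, at most $q^3$ nodes of $U_i$ remain. If $t=n$, each remaining node is a block of type II. So the machine builds $G[U_i]$. It also builds $G[U_{i-1}]$, because a truncated last block can be added as arbitrary nodes. □

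**Theorem 3** *For every fixed $\varepsilon>0$ and a suitable $q$, Algorithm 1 lists all ECs without repetition in nonincreasing order of score. It finds the first $k$ in time and space $2^n\,\mathrm{poly}(n)+O(k(1+\varepsilon)^n)$.*

*Proof.* Between two iterations, consider a class that has not been reported, with the data of Proposition 7. Let $i\geq1$ be least such that the state for $U_i$ has been visited. Such an $i$ exists by line 2.

The entry for this state with $\sigma_i$, $v_i$ and $Pa_{v_i}$ has not been removed. Otherwise the state for $U_{i-1}$ would have been visited or, for $i=1$, the class would have been reported. So the queue holds this entry or one with an equally good or better parent set. Its key is at least the score of the class, because equivalent suffixes have equal scores.

Consequently every class is eventually reported, and each reported class is a best remaining one. By Proposition 6, the first $k$ appear within $k\,2^{O(n\log q/q)}$ iterations, each taking polynomial time. By Proposition 4, line 1 takes time $2^n\,\mathrm{poly}(n)$. It remains to choose $q$ large enough. □

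## Finding the k-Best Equivalence Classes with Polynomial Delay

We now build a single machine in which every class has at least one, and at most polynomially many, complete runs. The machine follows a program of $O(\log n)$ bits, which almost determines how the class is divided into blocks. Put
$$\ell=\lceil n/q^2\rceil,\qquad L=5q\ell .$$

**Proposition 8** *In time $2^n\,\mathrm{poly}(n)$ we can construct $n^2$ node sets, called samples, of size at most $\lceil 2q^2\ln n\rceil$, such that any $n$ sets of size at least $\ell$ are all met by one sample.*

*Proof.* We use the standard reweighting method. Give weight 1 to every set of size at least $\ell$. Build a sample by repeatedly choosing the node that meets the largest weight of sets not yet met. Each choice meets at least a fraction $q^{-2}$ of that weight, so the sample misses at most a fraction $n^{-2}$ of the total. Multiply the weights of the missed sets by 4, and build the next sample.

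The final total weight is at most $2^n(1+3/n^2)^{n^2}<4^n$. So each set is missed by fewer than $n$ samples, and $n$ sets rule out fewer than $n^2$ samples. □

Let $\mathcal S$ consist of all subsets of samples and all pairs of nodes. It has polynomial size.

**Definition 6** The machine $\mathcal M$ chooses $r$ and a *program* of at most $14q^2$ instructions, and it executes the whole program. It keeps a *memory* $X$, initially $\{0\}$. It always requires $|X|\le L$ and $|A|\le L$. It also requires every node of a new block to have a parent in $A$ or in the memory held before the move. The instructions follow, with $S,Y\in\mathcal S$ and $I$ an interval of $\{0,\dots,n\}$.

- **Pull**$(S)$. Add a block with $S\subseteq A$ and start set $A\setminus S$. Add $A$ to $X$.
- **Forget**$(I,Y)$. Delete $I\setminus Y$ from $X$. Add a possibly empty block in which no node has a parent in the new $X$.
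- **Open**$(Y)$ and **Close**. These form a bracket containing only Sweep and Forget$(\cdot,Y)$ instructions. Open requires $Y\subseteq X$. No node added inside the bracket may have a parent in $Y$. Close sets $X=Y$.
- **Sweep**$(j)$, with $j\le n$, only inside a bracket. Do the following $j$ times: add a nonempty block with start set $A\setminus\{\min A\}$, add $A$ to $X$, and forbid nodes smaller than $\min A$ until Close.
- **Clique**$(a,b,\eta,z)$. Add a block whose code is one pair $(R,A)$, with $\min A=a$, $\max A=b$ and $h(R\cup A)=\eta$. Add $A$ to $X$. In the entire run, no node other than $z$ may have a parent set with fingerprint $\eta$. Either $z=0$, or $z>b$ and $z$ is the first argument of the next Clique instruction.

There are polynomially many programs. A control state records $r$, the program, the position in it, the current lower bound on nodes, and $X$. Hence $\mathcal M$ has $2^{O(n\log q/q)}$ moves.

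**Algorithm 2** Listing ECs with polynomial delay

```
1: Construct the samples and the machine M.
2: Preprocess M as in Proposition 4.
3: for each complete run, in nonincreasing order of weight, do
4:     Report its DAG if its class is new.
5: end for
```

**Proposition 9** *Each class is built by at most polynomially many complete runs.*

*Proof.* At every moment of a complete run,
$$\mathrm{Reach}(W,X)=V\setminus W.\tag{4}$$
This follows by backward induction: the next block $A$ is reachable from $X$, and the next memory lies in $X\cup A$.

Fix the class, $r$, the program and the cuts reached so far. These determine $X$. We count the possibilities for the next cut.

After Pull$(S)$ it is $\mathrm{hull}(W\cup S)$, by Propositions 2(c) and 3.

After Forget, let $X'$ be the new memory. No node of the new block is in $\mathrm{Reach}(W,X')$, and by (4) every later node is. So the next cut is $V\setminus\mathrm{Reach}(W,X')$.

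Inside a bracket, the same argument shows that the cut at Close is $W^*=V\setminus\mathrm{Reach}(W,Y)$. A sweep step must have $\min A=\min(W^*\setminus W)$. Its next cut is the hull of $W$ and this node.

For Clique, let $Q=R\cup A$, which is a family. If $Q$ is a parent set, it is the parent set of $z$, and so it is the set $R$ of the next Clique instruction. That instruction extends $Q$ by nodes larger than $b$. Continuing in this way, we reach a family $Q^*\supseteq Q$ that is not a parent set, with all of $Q^*\setminus Q$ larger than $b$. Then $\mu(Q^*)=1$ and $A=(Q^*\setminus W)\cap[b]$. This leaves at most $2n$ possibilities.

So there are at most $(2n)^{14q^2}$ sequences of cuts for each $r$ and program. By Propositions 1(a) and 3, the class and the cuts determine all the codes. □

**Proposition 10** *Each class is built by at least one complete run.*

*Proof.* Fix the class. We construct cuts and instructions while maintaining (4). This invariant is preserved when we pass to a larger cut and add the new nodes to $X$. It is also preserved when we shrink $X$ to $X'$ and pass to $V\setminus\mathrm{Reach}(W,X')$. It implies that every node of the next block has a parent in $A\cup X$.

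*Trimming the memory.* Every block that we add to $X$ will have at most $5\ell$ nodes. Afterwards we trim $X$ as long as $|X|\ge2q\ell$, protecting a set $Y\in\mathcal S$ of at most $\ell$ nodes. This set is empty unless specified.

To trim, choose disjoint intervals $I_1,\dots,I_q$, each containing $\ell$ nodes of $X\setminus Y$. By (4), a node outside $W$ is reached from some element of $X$, and that element lies in at most one interval. So the $q$ instructions Forget$(I_j,Y)$ would add pairwise disjoint blocks. We use one that adds at most $n/q\le L$ nodes.

Thus $|X|\le 2q\ell+5\ell\le L$ throughout. A node enters the memory at most once, so there are at most $2q^2$ trims in all.

We proceed in rounds. When fewer than $\ell$ nodes remain, a Forget that deletes the whole memory finishes the run. Otherwise consider the components of the cut $W$ at which the round starts.

*Case 1: some component $\tau$ has $|\tau|>\ell$ and $|An(\tau)|<3\ell$.*

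Choose a maximal clique $C$ of $\tau$ whose deletion leaves connected pieces of size at most $|\tau|/2$. Since $\tau$ is connected, $|C|\ge2$. Divide $C$, in increasing order, into sets $K_1,\dots,K_j$ of size $\ell$ and a tail $T$ of size less than $2\ell$, with $|T|\ge\ell$ if $j>0$. For a pair $S\subseteq T$, put $K_{j+1}=T\setminus S$ and
$$Q_i=Pa(\tau)\cup S\cup K_1\cup\dots\cup K_i\qquad(0\le i\le j+1).$$
Choose $S$ so that $\mu(Q_i)=0$ for $1\le i\le j$. This is possible because $Q_i\cap T=S$, so each support set excludes at most one pair, and $\binom{\ell}{2}>2n$.

Execute Pull$(S)$. Since $W\cup An(\tau)\cup S$ is a cut, the new block lies in $An(\tau)\cup S$, and the new cut contains $Pa(\tau)$. Take a member $G$ in which $W$ and the new cut are ancestral. Reorient $\tau$ to start with $S,K_1,\dots,K_{j+1}$, each in increasing order. Both cuts remain ancestral.

Add the nonempty sets $K_i$ in turn by Clique instructions, protecting $S$ in all trims. A trim gives a set that is ancestral in $G$. It adds no node of $C$, because the remaining nodes of $C$ are children of $S$. Hence all these steps give cuts, and the block on $K_i$ is the pair $(Q_{i-1},K_i)$.

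For $1\le i\le j$, the equation $\mu(Q_i)=0$ shows that $\min K_{i+1}$ is the only node with parent set $Q_i$, in any member containing these blocks. We take it as $z$.

For the last instruction we take $z=0$. To justify this, suppose a node of $G$ had parent set $Q_{j+1}=Pa(\tau)\cup C$. It would be the head of a covered edge from $C$, so it would lie in $\tau$ and enlarge $C$. Hence $\mu(Q_{j+1})=1$, and no member has this parent set.

*Case 2: there is no such component.*

Call $\tau$ *light* if $|\tau|+|An(\tau)|\le4\ell$, and *heavy* otherwise. Since Case 1 fails, a heavy component has $|An(\tau)|\ge3\ell$. For any cut $W'\supseteq W$, the set $W'\cup\tau\cup An(\tau)$ is a cut. So taking the hull of $W'$ and one node of a light component adds at most $4\ell$ nodes.

Collect components in topological order until their union $J$ has at least $\ell$ nodes. Each collected component has $|An(\tau)|<\ell$, and therefore size at most $\ell$. So $|J|<2\ell$.

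For each heavy $\tau$ with no heavy proper ancestor, $An(\tau)\setminus J$ has at least $\ell$ nodes, all in light components. Choose a sample $B$ meeting all these sets. Among the light components outside $J$ that meet $B$, keep those that descend from no other such component. Let $Y$ contain one node $y\in B$ from each kept component $\tau_y$. Then $Y\in\mathcal S$, and every heavy component descends from some $\tau_y$.

Suppose first that $\mathrm{hull}(W\cup Y)$ adds at least $\ell$ nodes. Inserting the nodes of $Y$ one at a time, we find $S\subseteq Y$ whose hull with $W$ adds between $\ell$ and $5\ell$ nodes. We execute Pull$(S)$ and end the round.

Otherwise $|Y|<\ell$. Execute Pull$(Y)$, reaching a cut $W_1$, and then Open$(Y)$. Put $W^*=V\setminus\mathrm{Reach}(W_1,Y)$. This cut contains $J$, because no node of $J$ descends from $Y$.

The cut $W^*$ contains no node of a heavy component. Indeed, the $\tau_y$ are pairwise incomparable, so $W\cup Y\cup\bigcup_y An(\tau_y)$ is a cut, and it contains $W_1$. Thus $W_1$ meets $\tau_y$ only in $y$ and avoids all components that properly descend from $\tau_y$. In a member with $W$ and $W_1$ ancestral, $y$ is the source of $\tau_y$. So all these components lie in $\mathrm{Reach}(W_1,Y)$.

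Now repeatedly pass to the hull of the current cut and the least missing node of $W^*$, protecting $Y$ in all trims. These are valid sweep steps, each adding at most $4\ell$ nodes. They stay inside the cut $W^*$. So do the trims, because $Y$ remains in memory. No node of $W^*\setminus W_1$ has a parent in $Y$. When $W^*$ is reached, execute Close, which preserves (4). The round has added all of $J$.

*Length of the program.* Each round of Case 2 adds at least $\ell$ nodes, so there are at most $q^2$ of them.

If Case 1 treats $\tau$ and later $\tau'$, then $\tau'$ is disjoint from $\tau$ or has size at most $|\tau|/2$. The treated components with size in $(2^i\ell,2^{i+1}\ell]$ are therefore pairwise disjoint. So Case 1 occurs at most $\sum_{i\ge0}n/(2^i\ell)\le2q^2$ times.

Merge consecutive sweep steps into one instruction. Case 1 uses at most $q^2$ Clique instructions for the sets $K_1,\dots,K_j$, and at most $4q^2$ other instructions. Case 2 uses at most $4q^2$ instructions, counting one Sweep per round. Each trim contributes one Forget and at most one further Sweep, for at most $4q^2$ in all. With the final Forget, the total is at most $14q^2$.

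Finally, take a member in which all the constructed cuts are ancestral, and give every block its canonical code. Choose a good $r$ for this member and set the values $\eta$ accordingly. By Proposition 3 all codes pass, so we have a complete run. □

**Theorem 4** *For every fixed $\varepsilon>0$, all ECs can be listed without repetition in nonincreasing order of score, with polynomial delay after $O((2+\varepsilon)^n)$ preprocessing. The first $k$ take time and space $O((2+\varepsilon)^n)+k\,\mathrm{poly}(n)$.*

*Proof.* By Propositions 4 and 8, Algorithm 2 has preprocessing time $2^{n+O(n\log q/q)}$, which is $O((2+\varepsilon)^n)$ for large $q$. The weight of a run is the score of its class. By Proposition 10, all classes are therefore reported in the right order.

Let $M$ be the polynomial bound of Proposition 9. The $j$th class appears among the first $jM$ runs. Keep the reported classes in a buffer, and release one after every $M$ runs. When the runs are exhausted, release the rest. This gives polynomial delay. □

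We now compare the two bounds with what is possible.

**Corollary 1** *Fix $\delta>0$. If $k\le2^{(1-\delta)n}$ or $k\ge2^{(1+\delta)n}$, the $k$ best ECs can be listed in time $(2^n+k)\,\mathrm{poly}(n)$. For every $k$ from 1 to the number of classes, a deterministic algorithm that lists them in order for arbitrary score-equivalent tables needs $\Omega(2^n+k)$ steps.*

*Proof.* The upper bound follows from Theorem 3 in the first range and from Theorem 4 in the second.

For the lower bound, the output alone takes $k$ steps. For each nonempty $Q$, consider the table
$$score_v(P)=\mathbf 1[P\cup\{v\}=Q]-\mathbf 1[P=Q].$$
The total score is $\mu(Q)$, so it is score equivalent. Its maximum is 1, attained by a clique on $Q$ with all other nodes isolated.

Run the algorithm on the zero table. Each entry that it reads is nonzero for at most two choices of $Q$, and its first output is optimal for at most $n$ choices. So it must read at least $(2^n-n-1)/2$ entries. □

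## Bayesian Model Averaging Using the k-Best Equivalence Classes

Let $G_1,\dots,G_k$ represent the best classes, and let $\phi$ be a hypothesis whose probability is constant on each class. Chen and Tian (2014) estimate its posterior given data $D$ by
$$\hat P(\phi\mid D)=\frac{\sum_i w_i\,P(\phi\mid G_i,D)\,P(G_i,D)}{\sum_i w_i\,P(G_i,D)},$$
where $w_i$ is 1 or the size of the class. Class sizes are computable in polynomial time (Wienöbst, Bannach, and Liśkiewicz 2023). So both estimates can be computed within the bounds of Theorems 3 and 4, provided each term can be evaluated in polynomial time.

Neither algorithm needs to know $k$ in advance. We may instead stop when the score falls below a threshold. This returns all classes within a given factor of the best posterior, with the same bounds in terms of their number.

## Conclusions and Future Work

We have replaced the product $k2^n$ in the cost of finding the $k$ best equivalence classes by a sum. Either term of the sum can be made optimal up to a polynomial factor, while the other grows by at most a factor $O((1+\varepsilon)^n)$.

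We have not made both overheads polynomial at once. The bound $(2^n+k)\,\mathrm{poly}(n)$ thus remains open for $k=2^{(1+o(1))n}$. Another question is whether the restrictions on cuts can speed up A* search at practical values of $n$.
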